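# Finitely Many Rating Histories Determine Systemic Risk in Stochastic Migration Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A composite likelihood of order $N$ uses only the joint distribution of the rating histories of $N$ firms, whereas required capital depends on the distribution of an infinite portfolio. When the common factor is serially independent, $N$ firms reveal moments of order at most $N$. We prove that persistence of the factor removes this barrier. In a nonparametric class of migration models, a fixed number of firms determines exactly the law of the whole process of migration matrices. The dimension, distribution and dynamics of the factor are unknown, and so is the link function. With two ratings and a reversible factor of persistence $\rho$, the number of firms needed lies between $\log(1/\rho)/\log\log(1/\rho)$ and $\log^2(1/\rho)$, up to constants. We also show that the composite likelihoods at lags 1 and 2 proposed for the factor ordered probit model do not identify its asset correlations.

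## 1 Introduction

In the internal-ratings-based approach to credit risk, the ratings of all firms are driven by an unobserved common factor. The default rate of a large portfolio is then an entry of a stochastic migration matrix, and the required capital is read from the tail of its distribution [Vasicek (1991), Gagliardini, Gouriéroux (2005)]. The likelihood of such a model is an integral over the whole factor path. Djogbenou, Gouriéroux, Jasiak and Bandehali (2021), henceforth DGJB, avoid this integral by using composite likelihoods [see Varin, Reid, Firth (2011)] built from the transitions of one firm at a time. Their premise is that the serial dependence of a few histories can reveal the cross-sectional dependence of all of them.

This paper asks whether that premise holds without a parametric specification. Can the histories of a fixed number of firms determine the risk of an arbitrarily large portfolio?

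The static theory suggests that they cannot. With an i.i.d. factor, the law of $N$ histories depends only on the moments of the migration matrix up to order $N$. These moments leave the tail undetermined, which is a known source of model risk [Frey, McNeil (2003)]. Moreover, we show that the criteria of DGJB fail to identify systemic risk even within their parametric model.

Our main result (Theorem 1) is nevertheless positive. If the factor is uniformly persistent and two regularity conditions hold, there is a number $N_0$ such that any two models that agree on $N_0$ firms agree on every number of firms. The factor may be continuously distributed and of any dimension. Theorems 2 and 3 locate the number of firms needed in the case of two ratings. In particular, no number of firms is sufficient without a lower bound on persistence.

The difficulty comes from state dependence. A row of the migration matrix is sampled only when some firm occupies the corresponding rating class. With finitely many firms the class is sometimes empty, and this event depends on the past of the factor. The event is rare, but exact identification requires its effect to be removed entirely. We do so by combining resolvent estimates with the maximum principle.

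Section 2 describes the model and the related literature. Section 3 contains the identification results, Section 4 deduces consistency of a composite likelihood estimator, and Section 5 concludes. The proofs are gathered in Appendices A–D.

## 2 The Stochastic Migration Model

### 2.1 The State-Space Representation

The factor $(f_t)_{t\in\mathbb Z}$ is a stationary Markov process on a standard Borel space, with marginal law $\mu$. The rating of firm $i$ is $y_{i,t}\in\{1,\dots,K\}$. Given the factor path, the firms are independent Markov chains with

$$\mathbb P[y_{i,t}=k\mid y_{i,t-1}=j,\ (f_s)_{s\in\mathbb Z}]=p_{jk}(f_t).$$

We write $P(f)=(p_{jk}(f))$ and $P_t=P(f_t)$. A *model* consists of the factor space, the law of the factor and the measurable function $P(\cdot)$. All three are unknown. Fix $\varepsilon>0$, $\rho\in(0,1]$ and $\Lambda<\infty$.

**Assumption A.1:** $p_{jk}(f)\ge\varepsilon$ for all $j,k,f$.

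Under A.1 the chains forget their initial ratings geometrically fast. We always consider their stationary version.

**Assumption A.2:** $\operatorname{Corr}[g(f_t),g(f_{t+1})]\ge\rho$ for every nonconstant real $g\in L^2(\mu)$.

**Assumption A.3:** The transition of the factor is $a(f)\,\delta_f(df')+q(f,f')\,\mu(df')$, where $a,q\ge0$ and $\iint q^2\,d\mu\,d\mu\le\Lambda^2$.

For example, let the factor keep its value with probability $\rho$, and otherwise take a Gaussian AR(1) step with coefficient $\varphi\in[0,1)$. Then A.2 and A.3 hold with $\Lambda^2=1/(1-\varphi^2)$. Assumption A.2 also holds for any stationary chain, reversible or not, that keeps its value with probability at least $(1+\rho)/2$. It excludes the plain Gaussian AR(1), whose Hermite polynomials have autocorrelations $\varphi^k\to0$. The dates at which the factor moves are not observed.

**Assumption A.4:** The eigenvalues of $P(f)$ are real for every $f$.

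The eigenvectors may vary freely with $f$. Assumption A.4 is automatic for $K=2$. It holds whenever $P(f)$ satisfies detailed balance with respect to some distribution depending on $f$, and whenever $P(f)$ is totally positive [Pinkus (2010)]. The latter case includes the ordered probit model with a common volatility and conditional score means that increase with the previous rating. That model also satisfies A.1 if the factor effect is bounded.

### 2.2 Identification Results in the Literature

The granularity approach identifies the factor by letting the number of firms tend to infinity [Gagliardini, Gouriéroux (2005, 2014)]. With a fixed number of discrete observations, the classical results require finitely many latent values. This is so for binomial mixtures [Teicher (1963)], mixtures of Markov chains [Kasahara, Shimotsu (2009)] and hidden Markov models [Allman, Matias, Rhodes (2009)].

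Hu and Shum (2012) allow a continuous Markov latent variable and state dependence. Their injectivity conditions cannot hold when that variable is continuous and the observations take finitely many values. Closest in spirit is the work of Gassiat, Le Corff and Lehéricy (2020), who show that serial dependence identifies a general hidden signal observed with unknown additive noise. Their proof relies on that additive structure, which ratings do not have.

## 3 Identification from Composite Likelihoods

### 3.1 The Composite Likelihoods at Lags 1 and 2

In the model of DGJB, a firm rated $j$ receives the score $\delta_j+\beta_jf_t+\sigma_ju_{i,t}$, which is discretized at thresholds $c_k$. The errors are independent standard normal variables, and $(f_t)$ is a standardized Gaussian AR(1) with coefficient $\varphi$. Put $\gamma_j^2=\beta_j^2+\sigma_j^2$. The asset correlation of class $j$ is $\beta_j^2/\gamma_j^2$.

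The three criteria of DGJB depend on the parameters only through $E[P_1]$ and $E[P_1P_2]$.

**Proposition 1.** *Let $|\varphi|<\kappa^2<\min_j\gamma_j^2/\beta_j^2$. The matrices $E[P_1]$ and $E[P_1P_2]$ are unchanged by the transformation*

$$\beta_j\mapsto \kappa\beta_j,\qquad\sigma_j^2\mapsto\gamma_j^2-\kappa^2\beta_j^2,\qquad\varphi\mapsto\varphi/\kappa^2,$$

*which multiplies every asset correlation by $\kappa^2$.*

**Proof.** See Appendix A.

The scale normalization of DGJB can be restored by a common rescaling of scores and thresholds. Hence their Proposition 2, which asserts identification at lag 2, cannot hold. Its proof treats an integrand as identified when only the integral is. In their simulation design with $\varphi=0.4$, the asset correlation $1/2$ of the best class cannot be distinguished from any value in $(0.2,1)$.

### 3.2 A Finite Order Is Sufficient

We say that *$N$ firms identify* a class of models if any two models in the class that give the same law to $(y_{1,t},\dots,y_{N,t})_{t\in\mathbb Z}$ also give the same law to $(P_t)_{t\in\mathbb Z}$. The two models then agree on portfolios of every size and at every horizon.

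**Theorem 1.** *There is a finite number $N_0=N_0(K,\varepsilon,\rho,\Lambda)$ such that $N_0$ firms identify the class of all models satisfying Assumptions A.1–A.4.*

**Proof.** See Appendix B.

Thus the Value-at-Risk and the expected shortfall of an infinite portfolio are functionals of the law of $N_0$ histories. The theorem involves no rank or completeness condition linking the ratings to the factor, and it has no exceptional set of models.

### 3.3 The Number of Firms

The proof of Theorem 1 gives no usable value of $N_0$. A much more precise statement is available with two ratings, such as performing and non-performing.

**Theorem 2.** *Let $K=2$. There is a constant $C_\varepsilon$ such that any number $N\ge C_\varepsilon\log^2(2/\rho)$ of firms identifies the class of models with a time-reversible factor satisfying A.1 and A.2. Assumption A.3 is not needed.*

**Proof.** See Appendix B.

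For the converse, consider the dynamic logit model with factor $x_t\in[1,4]$ and

$$p_{12}(x)=\frac{x}{4+x},\qquad p_{22}(x)=\frac{x}{1+x}.\tag{3.1}$$

**Theorem 3.** *There is an absolute constant $C$ with the following property. For every large enough $N$, there are two models (3.1), with reversible and uniformly ergodic factors, such that:*

*(i) both satisfy A.1–A.4 with $\varepsilon=1/5$, $\Lambda=2$ and $\rho=\exp(-CN\log N)$;*

*(ii) the entire histories of $N$ firms have the same law in both;*

*(iii) their values of $E[p_{12}(x_t)^{N+1}]$ differ.*

**Proof.** See Appendix C.

Identification fails here even though the link function is known and the factor has arbitrarily long constant spells.

Let $N^*(\rho)$ be the least number of firms that identifies the class of Theorem 2, for a fixed $\varepsilon\le1/5$. For small $\rho$, Theorems 2 and 3 give

$$c\,\frac{\log(1/\rho)}{\log\log(1/\rho)}\le N^*(\rho)\le C\log^2(1/\rho).$$

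## 4 Consistency of the Composite Likelihood Estimator

Suppose that $n\ge N$ firms are observed at dates $0,\dots,T$, and let $\nu$ denote the law of $(P_t)$. For a joint path $w$ of $N$ firms over $L+1$ consecutive dates, let $Q_\nu(w)$ be its probability. Let $\hat Q(w)$ be its frequency over all starting dates and all ordered $N$-tuples of distinct firms. The composite log-likelihood of order $N$ is

$$\mathcal L_T(\nu)=\sum_{L=1}^T2^{-L}\sum_{w\text{ over }L+1\text{ dates}}\hat Q(w)\log Q_\nu(w).$$

**Assumption A.5:** The parameter set $\Theta$ is a weakly compact set of laws $\nu$ generated by models satisfying A.1–A.4. The true law $\nu_0$ belongs to $\Theta$, and the true factor is ergodic.

**Proposition 2.** *Let $N\ge N_0$ be fixed. Under A.5, any maximizer of $\mathcal L_T$ over $\Theta$ converges weakly to $\nu_0$, in probability, as $T\to\infty$. This holds for every sequence $n=n_T\ge N$, including a constant one.*

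**Proof.** See Appendix D.

The expected shortfall of a bounded variable is weakly continuous. The expected shortfall of the large-portfolio default rate is therefore estimated consistently.

## 5 Conclusion

Under uniform persistence and the regularity conditions above, a composite likelihood of finite order identifies systemic risk nonparametrically. The order must grow as persistence weakens, but only polylogarithmically for two ratings and a reversible factor. We have not determined whether A.3 and A.4 can be removed for $K\ge3$, nor closed the gap between Theorems 2 and 3.

## Appendix A: Proof of Proposition 1

The entry $E[p_{jl}(f_1)]$ is the probability of an interval under $N(\delta_j,\gamma_j^2)$. The term $E[p_{jl}(f_1)p_{lk}(f_2)]$ is the probability of the rectangle $[c_l,c_{l+1})\times[c_k,c_{k+1})$ under a bivariate normal law. This law has means $\delta_j,\delta_l$, variances $\gamma_j^2,\gamma_l^2$ and covariance $\varphi\beta_j\beta_l$.

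The transformation preserves all these quantities, and $E[P_1P_2]$ is obtained by summing over $l$. The bounds on $\kappa^2$ keep $\sigma_j^2>0$ and $|\varphi|<1$. ∎

## Appendix B: Proof of Theorems 1 and 2

The representation of hidden Markov laws by products of operators is classical [Heller (1965)]. The use of resolvent growth to separate parts of a spectrum comes from invariant subspace theory [Radjavi, Rosenthal (1973), Chapter 6].

### B.1. Reduction to an Invariant Subspace

Take two models with the same law for $N$ firms. On the disjoint union of their factor spaces, consider the complex Hilbert space $H=L^2(\mu)\oplus L^2(\mu')$. On each component, let

$$(Rg)(f)=E[g(f_{t+1})\mid f_t=f],$$

and let $p_{jk}$ act by multiplication. Then $\|R\|\le1$, and A.2 gives $\operatorname{Re}\langle g,Rg\rangle\ge\rho\|g\|^2$. We use two consequences.

- The spectrum of $R$ lies in $\{\operatorname{Re}\zeta\ge\rho\}$.
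- We have $\|I-\rho R\|^2\le1-\rho^2$, so $R^{-1}$ is a norm limit of polynomials in $R$.

Let $S=\{1,\dots,K\}^N$ be the set of configurations of the $N$ firms, and put $p_{ss'}=\prod_ip_{s_is_i'}$. For a path $w=(s^0,\dots,s^L)$ with $L\ge0$, define

$$v_w=Rp_{s^0s^1}\,Rp_{s^1s^2}\cdots Rp_{s^{L-1}s^L}\,1.$$

This is the probability of the path given the initial configuration $s^0$ and $f_0$. Let $V_s$ be the closed span of the $v_w$ with $s^0=s$, and let $G=\bigcap_sV_s$. Then $1\in G$ and

$$Rp_{ss'}V_{s'}\subset V_s.\tag{b.1}$$

Put $u_s(f)=\mathbb P[(y_{i,0})_{i\le N}=s\mid f_0=f]$ in each model. The probability of $w$ is the integral of $u_{s^0}v_w$. Hence $\int u_sv\,d\mu=\int u_sv\,d\mu'$ for every $v\in V_s$. Since $\sum_su_s=1$,

$$\int g\,d\mu=\int g\,d\mu'\qquad\text{for all }g\in G.\tag{b.2}$$

The next lemma shows that the configurations with an empty class impose no further constraint.

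**Lemma 1.** *Suppose that the assumptions of Theorem 1 hold and $N\ge N_0(K,\varepsilon,\rho,\Lambda)$, or that those of Theorem 2 hold. Fix a rating $j$. If $h\in V_s$ for every configuration $s$ in which some firm is rated $j$, then $h\in G$.*

We first deduce the theorems. Let $g\in G$. By (b.1), $Rg=\sum_{s'}Rp_{ss'}g\in V_s$ for every $s$. Thus $G$ is invariant under $R$, and therefore under $R^{-1}$. Next, if $s_i=j$, then

$$R(p_{jk}g)=\sum_{s':\,s_i'=k}Rp_{ss'}g\in V_s.$$

Lemma 1 gives $R(p_{jk}g)\in G$, and hence $p_{jk}g\in G$.

It follows that $G$ contains $m_0Rm_1R\cdots Rm_L1$ for all monomials $m_0,\dots,m_L$ in the entries of $P$. By (b.2), all the moments $E[m_0(P_0)\cdots m_L(P_L)]$ agree in the two models. The matrices are bounded, so their laws agree. It remains to prove Lemma 1.

### B.2. The Resolvent of the Migration Operator

Let $\mathcal H$ be the Banach space of families $F=(F_s)_{s\in S}$ of elements of $H$ that are invariant under permutations of the firms. Its norm is $\|F\|_0=\big\|\max_s|F_s|\big\|_H$. Define

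$$(\mathbb AF)_s=R\sum_{s'}p_{ss'}F_{s'},\qquad\mathcal V=\{F\in\mathcal H:\ F_s\in V_s\text{ for all }s\}.$$

Since $R$ is a conditional expectation, $\|\mathbb A\|\le1$. The closed subspace $\mathcal V$ is invariant under $\mathbb A$ by (b.1).

Let $\mathcal E=\mathbb C^K/\mathbb C\mathbf 1$, and let $\bar P(f)$ be the operator induced by $P(f)$ on $\mathcal E$. For $X\in \mathcal E^{\otimes r}$, let $|X|_r$ be the largest modulus of an $r$-fold difference of $X$, with one difference between two ratings taken in each factor. This is a norm. For $r=0$ it is the modulus on $\mathbb C$.

By A.1, the difference of two rows of $P(f)$ equals a number in $[0,1-\varepsilon]$ times a difference of two probability vectors. Consequently,

$$|\bar P(f)^{\otimes r}X|_r\le(1-\varepsilon)^r|X|_r.\tag{b.3}$$

Put $m=\lceil\varepsilon^{-1}\log(8/\rho)\rceil$, so that $(1-\varepsilon)^m\le\rho/8$, and assume $N\ge m$. Let

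$$A_r=R\bar P^{\otimes r},\qquad b_r(\zeta)=\|(\zeta-A_r)^{-1}\|,$$

where $A_r$ acts on square integrable functions with values in $\mathcal E^{\otimes r}$. These operators do not depend on $N$.

**Lemma 2.** *Let $\Omega\subset\{|\zeta|>\rho/4\}$ be open, connected and unbounded, and disjoint from the spectra of $A_0,\dots,A_{m-1}$. For $\zeta\in\Omega$, the resolvent $(\zeta-\mathbb A)^{-1}$ exists, preserves $\mathcal V$, and satisfies*

$$\|(\zeta-\mathbb A)^{-1}\|\le\frac8\rho\,(4N)^m\prod_{r<m}\big(1+b_r(\zeta)\big).$$

**Proof.** View $F(f)$ as an element of $(\mathbb C^K)^{\otimes N}$, and pass to the quotient $\mathcal E$ in the first $r$ factors. This gives a function $D_rF(f,\sigma)\in \mathcal E^{\otimes r}$ of the ratings $\sigma$ of the other $N-r$ firms. Put

$$F^{(r)}(f)=\max_\sigma|D_rF(f,\sigma)|_r,\qquad\|F\|_r=\|F^{(r)}\|_H.$$

Then $\|F\|_r\le2^r\|F\|_0$, and

$$D_r\mathbb AF=R\big(\bar P^{\otimes r}\otimes P^{\otimes(N-r)}\big)D_rF.\tag{b.4}$$

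By changing one rating at a time and using the symmetry of $F$, we obtain, for $r<N$,

$$|D_rF(f,\sigma)-D_rF(f,\sigma')|_r\le NF^{(r+1)}(f).\tag{b.5}$$

Let $(\zeta-\mathbb A)F=Y$. For $r=m$, relations (b.3) and (b.4) give $|\zeta|\,\|F\|_m\le(\rho/8)\|F\|_m+\|Y\|_m$. Hence

$$\|F\|_m\le(8/\rho)\,2^m\|Y\|_0.$$

For $r<m$, fix $\sigma$ and put $X=D_rF(\cdot,\sigma)$. By (b.4),

$$(\zeta-A_r)X=D_rY(\cdot,\sigma)+A_r\big[(P^{\otimes(N-r)}D_rF)(\cdot,\sigma)-X\big].$$

The bracket has norm at most $N\|F\|_{r+1}$ by (b.5), and $\|A_r\|\le1$. Also $\|F\|_r\le\|X\|+N\|F\|_{r+1}$ by (b.5). Therefore

$$\|F\|_r\le\big(1+b_r(\zeta)\big)\big(2^m\|Y\|_0+N\|F\|_{r+1}\big).$$

Downward induction on $r$ bounds $\|F\|_0$ by the announced multiple of $\|Y\|_0$.

In particular, $\Omega$ contains no approximate eigenvalue of $\mathbb A$, and so no boundary point of its spectrum. Being connected and unbounded, $\Omega$ lies in the resolvent set.

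Finally, for $F\in\mathcal V$, the class of $(\zeta-\mathbb A)^{-1}F$ in $\mathcal H/\mathcal V$ is analytic on $\Omega$. It vanishes for $|\zeta|>1$ by the Neumann series, and hence on all of $\Omega$. ∎

### B.3. A Logarithmic Estimate

In the rest of Appendix B, the letter $C$ denotes constants that depend only on $(K,\varepsilon,\rho,\Lambda)$. Put $d=K^m$.

**Lemma 3.** *Under A.1–A.4, for $r<m$, the spectrum of $A_r$ is discrete in $\mathbb C\setminus\mathbb R$, and*

$$\int_{-1}^1\log\big(1+b_r(\xi+i\eta)\big)\,d\xi\le C|\eta|^{-2d}\qquad(0<|\eta|\le1).$$

**Proof.** We use the standard properties of the regularized determinant of a Hilbert–Schmidt operator $Z$ [Dunford, Schwartz (1963), Section XI.6]. The function $\det_2(I-Z)$ is analytic in $Z$, equals 1 at $Z=0$, and vanishes exactly when $I-Z$ is not invertible. It satisfies Carleman's inequalities:

$$|{\det}_2(I-Z)|\le e^{\|Z\|_{HS}^2/2},\qquad|{\det}_2(I-Z)|\,\|(I-Z)^{-1}\|\le e^{(1+\|Z\|_{HS}^2)/2}.$$

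At the cost of constants, we may use a Euclidean norm on $\mathcal E^{\otimes r}$. By A.3, $A_r=M+Z$, where $M$ is multiplication by $a(f)\bar P(f)^{\otimes r}$ and $\|Z\|_{HS}\le C$. The matrices $a(f)\bar P(f)^{\otimes r}$ have size at most $d$ and bounded norm. Their eigenvalues are real by A.4. Schur triangularization gives, for $\zeta=\xi+i\eta$,

$$\|(\zeta-M)^{-1}\|\le C\big(|\eta|^{-1}+|\eta|^{-d}\big).$$

Put $Z_\zeta=(\zeta-M)^{-1}Z$ and $\Delta(\zeta)=\det_2(I-Z_\zeta)$. Then $\zeta-A_r=(\zeta-M)(I-Z_\zeta)$.

Consider the upper half-plane; the lower one is treated in the same way. There is a constant $\eta_0\ge2$ such that $|\Delta(i\eta_0)|\ge1/2$. So the zeros of $\Delta$ are isolated, which proves the first claim.

Fix $0<\eta\le1$. On $\{\operatorname{Im}\zeta\ge\eta\}$ we have $\log|\Delta|\le M_\eta:=C\eta^{-2d}$. The Poisson kernel of this half-plane at $i\eta_0$ is bounded below on $[-1,1]+i\eta$. The Poisson–Jensen inequality therefore yields

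$$\int_{-1}^1\big(M_\eta-\log|\Delta(\xi+i\eta)|\big)\,d\xi\le C(M_\eta+\log2).$$

On the same line, Carleman's second inequality gives

$$\log(1+b_r)\le C\eta^{-2d}+(M_\eta-\log|\Delta|).$$

Integrating proves the second claim. ∎

### B.4. Proof of Lemma 1

Let $\iota:H\to\mathcal H$ send $g$ to the constant family equal to $g$. Then $\mathbb A\iota=\iota R$. Write $[F]=\operatorname{dist}(F,\mathcal V)$ and $\beta=[\iota h]$. We must show that $\beta=0$, so suppose that $\beta>0$.

Let $B$ be the set of configurations in which no firm is rated $j$. By hypothesis, $\iota h\equiv\mathbf 1_B\,\iota h$ modulo $\mathcal V$. Multiplication by $\mathbf 1_B$ preserves $\mathcal V$, so $F\equiv\iota h$ implies $\mathbf 1_BF\equiv\iota h$. Moreover, for every $s$,

$$\sum_{s'\in B}p_{ss'}=\prod_i(1-p_{s_ij})\le e^{-\varepsilon N}.$$

Thus $\|\mathbb A\mathbf 1_BF\|_0\le e^{-\varepsilon N}\|F\|_0$. Taking the infimum over $F\equiv\iota h$ gives

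$$[\mathbb A\iota h]\le e^{-\varepsilon N}\beta.\tag{b.6}$$

The function $\Psi(\zeta)=\iota(\zeta-R)^{-1}Rh$ is analytic on $\{|\zeta|<\rho\}$, and $[\Psi(0)]=\beta$. Hence

$$v(\zeta)=\log^+\frac{[\Psi(\zeta)]}{\beta\,e^{-\varepsilon N}(8/\rho)(4N)^m}$$

is continuous and subharmonic on this disc. Since $(\zeta-\mathbb A)\Psi(\zeta)=\mathbb A\iota h$, inequality (b.6) gives

$$v(\zeta)\le\sum_{r<m}\log\big(1+b_r(\zeta)\big)\tag{b.7}$$

wherever Lemma 2 applies. On the other hand,

$$v(0)\ge\varepsilon N-m\log(4N)-\log(8/\rho).\tag{b.8}$$

We obtain a contradiction by bounding $v(0)$ independently of $N$.

**i) Under the assumptions of Theorem 1.** Apply Lemma 2 to each open half-plane, with the disc $\{|\zeta|\le\rho/4\}$ and the discrete spectra of Lemma 3 removed. Then (b.7) holds almost everywhere on the annulus $\mathcal A=\{\rho/4<|\zeta|<\rho\}$.

Put $\theta=1/(4d)$. Lemma 3 and Hölder's inequality on horizontal lines give

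$$\iint_{\mathcal A}v^\theta\le C\int_{-1}^1|\eta|^{-1/2}\,d\eta\le C.$$

We convert this into a pointwise bound by a standard argument [see Domar (1957), Fefferman, Stein (1972)]. Take a closed disc of radius $\rho/8$ centered at a point $\zeta_0$ with $|\zeta_0|=\rho/2$. Let $\delta(\cdot)$ be the distance to its boundary, and let $\zeta_1$ maximize $\delta^2v^\theta$ on it. We may assume that this maximum is positive.

Within distance $\delta(\zeta_1)/2$ of $\zeta_1$, we have $v\le4^{1/\theta}v(\zeta_1)$. The sub-mean inequality gives

$$v(\zeta_1)\le\frac{4}{\pi\delta(\zeta_1)^2}\big(4^{1/\theta}v(\zeta_1)\big)^{1-\theta}\iint_{\mathcal A}v^\theta.$$

Hence $\delta(\zeta_1)^2v(\zeta_1)^\theta\le C$, and so $v(\zeta_0)\le C$. By the maximum principle, $v(0)\le C$. This contradicts (b.8) for all $N$ beyond a threshold $N_0(K,\varepsilon,\rho,\Lambda)$.

**ii) Under the assumptions of Theorem 2.** Here $\mathcal E$ is one-dimensional, and $A_r=R\lambda^r$ with $\lambda=p_{11}-p_{21}$. The operator $R$ is self-adjoint, with $\rho I\le R\le I$. Thus $R^{-1/2}A_rR^{1/2}=R^{1/2}\lambda^rR^{1/2}$ is self-adjoint, and

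$$b_r(\zeta)\le\rho^{-1/2}/|\operatorname{Im}\zeta|.$$

Inequality (b.7) therefore holds at every nonreal point $\zeta=(\rho/2)e^{i\phi}$, where $1+b_r\le3\rho^{-3/2}/|\sin\phi|$. The mean of $-\log|\sin\phi|$ is $\log2$, so the sub-mean inequality gives

$$v(0)\le m\log(6\rho^{-3/2}).$$

Since $m=\lceil\varepsilon^{-1}\log(8/\rho)\rceil$, this contradicts (b.8) when $N\ge C_\varepsilon\log^2(2/\rho)$. ∎

## Appendix C: Proof of Theorem 3

We construct factor transitions under which the path probabilities of $N$ firms depend on finitely many moments of the factor law.

Put $z=1/4$, $\alpha=N^2$ and $g(x)=(1+x)/(1+zx)$. In this appendix, constants are absolute and all spaces are real. A quantity is called *moderate* if it is at most $\exp(CN\log N)$.

We use one elementary fact. Consider a polynomial of degree at most $4N$ and an interval in $[1,4]$ of length at least $c/N$. The sum of the moduli of its coefficients is at most a moderate multiple of its $L^2$ norm on that interval. This follows by expanding it in the Legendre polynomials of the interval.

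### C.1. A Symmetric Bilinear Form

Let $\ell(x)=x/[(1+x)(1+zx)]$. Let $\mu_*$ be the probability law on $(0,\infty)$ with density proportional to $\ell(x)^\alpha/x$. On the space $W=\operatorname{span}\{g^k:|k|\le N\}$, define a linear map $U$ by

$$Ug^k=d_kx^k,\qquad d_k=\frac{\Gamma(\alpha)^2}{\Gamma(\alpha+k)\Gamma(\alpha-k)}\in(0,1].$$

In particular, $U1=1$. For $w=\sum_kc_kg^k$, write $|c|=\sum_k|c_k|$.

**Lemma 4.** *The form $\int w\,Uw'\,d\mu_*$ is symmetric on $W$, and $|c|^2$ is at most a moderate multiple of $\int w\,Uw\,d\mu_*$.*

**Proof.** Write $(b)_j=\Gamma(b+j)/\Gamma(b)$. The substitution $x=t/(1-t)$ and a binomial expansion give Euler's formula:

$$\int_0^\infty g^kx^l\ell^\alpha\,\frac{dx}{x}=\frac{\Gamma(\alpha+l)\Gamma(\alpha-l)}{\Gamma(2\alpha)}\sum_{j\ge0}\frac{(\alpha+k)_j(\alpha+l)_j}{(2\alpha)_j\,j!}(1-z)^j.$$

Therefore

$$\int g^k\,Ug^l\,d\mu_*=\sum_{j\ge0}\omega_j\,e_k(j)\,e_l(j),\qquad e_k(j)=\frac{(\alpha+k)_j}{(\alpha)_j},\tag{c.1}$$

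where $(\omega_j)$ is the probability vector proportional to $(\alpha)_j^2(1-z)^j/[(2\alpha)_j\,j!]$. This proves symmetry.

Take $(k,l)=(1,0)$ in (c.1). Since $g\le4$, we get $\sum_j j\omega_j\le3\alpha$. Hence $\omega_{j_0}\ge1/(12\alpha+2)$ for some $j_0\le6\alpha$. Also

$$\frac{\omega_{j+1}}{\omega_j}=\frac{(1-z)(\alpha+j)^2}{(2\alpha+j)(j+1)}\ge\frac38.$$

So $1/\omega_j$ is moderate for $j_0\le j\le j_0+2N$. Next,

$$\sum_kc_ke_k(j)=\frac{u(\alpha+j-N)}{(\alpha+j-N)_N},\qquad\text{where}\quad u(t)=\sum_k\frac{c_k}{(\alpha)_k}\,(t)_{N+k}.$$

The polynomial $u$ has degree at most $2N$. By (c.1), its values at $2N+1$ consecutive integers of size $O(\alpha)$ are bounded by a moderate multiple of $(\int w\,Uw\,d\mu_*)^{1/2}$. Lagrange interpolation gives a bound of the same kind at $0,-1,\dots,-2N$.

The coefficient of $(t)_r$ in $u$ is the $r$-th backward difference of $u$ at 0, divided by $r!$. Since $(\alpha)_k$ is moderate, the bound on $|c|$ follows. ∎

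### C.2. Two Factor Distributions

Let $\mathcal F$ be the space of polynomials of degree at most $4N$ divided by $x^N(1+x)^N(1+zx)^N$. It contains $g^kx^l$ for all $|k|,|l|\le N$. Let $J=[2,2+1/N]$.

The function $\ell$ attains its maximum $4/9$ at $x=2$, and $\ell\le2/5$ outside $[1,4]$. Moreover, $\int\ell\,dx/x<\infty$, $x+1/x\le4/\ell$, and $\ell^\alpha\ge c(4/9)^\alpha$ on $J$. Two consequences follow.

- The density of $\mu_*$ is at least some constant $c_0>0$ on $J$.
- The integral of $(x+1/x)^N$ against $\mu_*$ outside $[1,4]$ is at most a moderate multiple of $(9/10)^\alpha$.

By the elementary fact, every $u\in\mathcal F$ is bounded on $(0,\infty)$ by a moderate multiple of $(x+1/x)^N\|u\|_{L^2(J)}$. Let $\chi\in\mathcal F$ be defined by

$$\int_Ju\chi\,dx=\int_{(0,\infty)\setminus[1,4]}u\,d\mu_*\qquad\text{for all }u\in\mathcal F.$$

Then $\sup_J|\chi|$ is at most a moderate multiple of $(9/10)^{N^2}$, which is below $c_0/2$ for large $N$. Thus

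$$\mu_1=\mathbf 1_{[1,4]}\,\mu_*+\mathbf 1_J\,\chi\,dx$$

is a probability law on $[1,4]$ that agrees with $\mu_*$ on $\mathcal F$.

The function $p_{12}^{N+1}$ has a pole of order $N+1$ at $-4$, so it is not in $\mathcal F$. Let $\psi$ be a nonzero multiple of its residual after projection on $\mathcal F$ in $L^2(J)$, scaled so that $|\psi|\le c_0/4$ on $J$. Put

$$\mu_2=\mu_1+\mathbf 1_J\,\psi\,dx.$$

Both $\mu_1$ and $\mu_2$ agree with $\mu_*$ on $\mathcal F$ and have density at least $c_0/4$ on $J$. They give different expectations to $p_{12}^{N+1}$, which is (iii).

### C.3. The Factor Transitions

Let $\mu$ be either $\mu_1$ or $\mu_2$, and view $U$ as a map from $W\subset L^2(\mu)$ to $L^2(\mu)$. Apply the elementary fact in the variable $g$. It shows that, for $w\in W$, the quantities $|c|$, $\sup_{[1,4]}|w|$ and $\sup_{[1,4]}|Uw|$ are at most moderate multiples of $\|w\|_{L^2(\mu)}$.

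Let $\Pi_W$ be the orthogonal projection on $W$, and put $\Sigma=\Pi_WU$. The form in Lemma 4 takes the same values under $\mu$ as under $\mu_*$. Hence $\Sigma$ is symmetric and positive definite on $W$, and $\|\Sigma^{-1}\|$ is moderate. Following the extension formula of Krein (1947), define

$$R_0=U\Sigma^{-1}U^*+I-\Pi_W.$$

This operator is self-adjoint. It equals $U$ on $W$, because $U^*w=\Sigma w$ for $w\in W$.

For $v=w+v^\perp$ with $w\in W$ and $v^\perp\perp W$, we have

$$\langle v,R_0v\rangle=\|\Sigma^{-1/2}U^*v\|^2+\|v^\perp\|^2,\qquad w=\Sigma^{-1}(U^*v-U^*v^\perp).$$

So $\|v\|^2$ is at most a moderate multiple of $\langle v,R_0v\rangle$.

Expanding in an orthonormal basis of $W$ shows that $R_0-I$ has a symmetric kernel $k_0(x,x')$ with a moderate supremum. Choose one $t>0$, valid for both laws, such that $1/t$ is moderate and $t(1+\sup|k_0|)\le1/2$. Define

$$Rv=tR_0v+(1-t)\int v\,d\mu.$$

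Then $R1=1$, and $R$ has the form required in A.3, with $a=t$ and $q=1-t+tk_0\in[1/2,3/2]$. It is therefore a reversible, uniformly ergodic Markov transition with stationary law $\mu$.

Since $R\ge tR_0$, Assumption A.2 holds with a moderate $1/\rho$. All transition probabilities in (3.1) are at least $1/5$ on $[1,4]$, and A.4 is automatic. This proves (i).

### C.4. Equality of the Laws of $N$ Firms

In both models, for $|k|\le N$,

$$Rg^k=t\,d_kx^k+(1-t)\int g^k\,d\mu_*.\tag{c.2}$$

Consider a path whose initial configuration has $n_1$ firms rated 1 and $n_2$ firms rated 2. We claim that its probability, given this configuration and $x_0=x$, belongs to $\operatorname{span}\{x^k:-n_2\le k\le n_1\}$, with the same coefficients in both models. The claim is clear for paths of length zero, and we proceed by induction.

Given the current factor value $x$, a move to a configuration with counts $(n_1',n_2')$ has probability proportional to

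$$\frac{x^{n_2'}}{(1+zx)^{n_1}(1+x)^{n_2}}.$$

Multiply this by an element of $\operatorname{span}\{x^k:-n_2'\le k\le n_1'\}$. The result is a polynomial of degree at most $N$ over the same denominator. The polynomials

$$(1+x)^{n_2+k}(1+zx)^{n_1-k},\qquad-n_2\le k\le n_1,$$

form a basis of the polynomials of degree at most $N$. The product is therefore a linear combination of the $g^k$ with $-n_2\le k\le n_1$. Applying (c.2) proves the claim.

The laws $\mu_1$ and $\mu_2$ agree on $x^k$ for $|k|\le N$. Hence the two models have the same path probabilities from any fixed initial configuration. Moving the initial date into the remote past and using A.1 gives the same stationary law. This proves (ii). ∎

## Appendix D: Proof of Proposition 2

By A.1, the products $P_{-r}\cdots P_0$ converge uniformly as $r\to\infty$. Thus $Q_\nu(w)$ is the expectation of a bounded continuous function of the matrix path, and it is weakly continuous in $\nu$. Moreover, $Q_\nu(w)\ge\varepsilon^{N(L+1)}$ for a path over $L+1$ dates.

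Assumption A.1 also lets each firm be sent to rating 1 with probability $\varepsilon$ at each date, whatever its rating. Its history is therefore a stationary function of the factor and of independent i.i.d. variables. Hence the joint history of $N$ firms is ergodic. By the ergodic theorem and the exchangeability of the firms, $E|\hat Q(w)-Q_{\nu_0}(w)|\to0$ uniformly in $n$.

The term of lag $L$ in $\mathcal L_T$ is bounded in modulus by $2^{-L}N(L+1)\log(1/\varepsilon)$. So $\mathcal L_T$ converges in probability, uniformly on $\Theta$, to the continuous function

$$\mathcal L(\nu)=\sum_{L\ge1}2^{-L}\sum_wQ_{\nu_0}(w)\log Q_\nu(w).$$

By the Kullback–Leibler inequality, any maximizer of $\mathcal L$ gives the same law to $N$ histories as $\nu_0$. By Theorem 1, it equals $\nu_0$. Compactness of $\Theta$ and uniform convergence complete the proof. ∎
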